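# Learning Sequential Equilibrium from Frequencies: A Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players repeat a finite extensive-form game with perfect recall, observe the path of play, and experiment at random often enough to reach every node infinitely often. Their beliefs are the raw frequencies of the nodes in each information set, and they abandon actions that persistently look inferior. An assessment is locally stable if, in some such learning model, behavior and beliefs converge to it with high probability. Suppose that no action can lose more than a fraction $\gamma_t$ of its probability in round $t$, where $\sum_t\gamma_t=\infty$. The locally stable assessments are the sequential equilibria in every game if and only if $\sum_t\prod_{s<t}(1-\gamma_s)^k=\infty$ for every $k$. If instead $t\gamma_t\to\infty$, they are exactly the *mixture-sequential equilibria*, a concept between sequential equilibrium and subgame perfection whose strategy profiles can be recognized by linear programming. *Journal of Economic Literature* Classification Numbers: C72, D83.

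## 1. Introduction

A sequential equilibrium requires beliefs after unexpected events to look as though they were produced by small independent mistakes (Kreps and Wilson, 1982). This paper asks whether experience can produce such beliefs in players who do not assume that mistakes are independent.

Fudenberg and Kreps (1995), henceforth FK, show that learning from the path of play leads to self-confirming equilibrium. They leave for later work the case in which choices must be nearly optimal conditional on each information set (their Section 4.1). They also express misgivings about an implication of their model: players come to treat their opponents as independent even when the data say otherwise (Section 3.4). A learning foundation for sequential equilibrium has to address both points, since the concept combines conditional optimality with independence.

We therefore let players form beliefs by counting. The probability of a node is the share of past visits to its information set that occurred at that node. Players randomize independently in every round, so one might expect limiting beliefs to be consistent in the sense of Kreps and Wilson. But counts pool different dates. Two players who happen to experiment more in the same epochs look correlated, and the correlation can survive in conditional frequencies after behavior has converged.

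Whether it survives depends on how quickly a player can give up an action. We find the exact boundary. For example, suppose that at most a fraction $\alpha/(t+\alpha)$ of an action's probability can be removed in round $t$. Consider assessments in which nobody believes that more than $k$ deviations have occurred, where $k\ge2$.

- If $\alpha k\le1$, the locally stable assessments of this kind are exactly the sequential equilibria among them. Probabilities may jump upward at any time and may depend on history in any way.
- If $\alpha k>1$, there is a game tree and an open set of payoffs for which such an assessment is locally stable although no sequential equilibrium has its outcome.

We also characterize the stable set under fast adjustment. As in FK, local stability means convergence in *some* model satisfying the assumptions. We make no claim of global convergence.

The program of deriving refinements from experimentation goes back to Fudenberg and Kreps (1988). The closest results are those of Hendon, Jacobsen, and Sloth (1996b) and Groes, Jacobsen, and Sloth (1999). The latter characterize sequential equilibria as the limits of a class of learning sequences. In that approach, beliefs over nodes are computed from completely mixed conjectures about strategies, so the players supply the product form. Here it must come from the data, and it can fail.

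Kohlberg and Reny (1997) derive consistency from independence across identical repetitions, whereas our repetitions are not identical. The steady-state models of Fudenberg and Levine (1993) and Fudenberg and He (2026) derive experimentation from optimization, which we do not, but their aggregate behavior is constant over time. Other weakenings of sequential equilibrium appear in Fudenberg and Tirole (1991), Battigalli (1996), and Bonanno (2013). Correlated trembles appear in Fudenberg, Kreps, and Levine (1988).

Sections 2–4 set out the model. Section 5 introduces mixture-sequential equilibrium. Section 6 states and proves the basic results. Section 7 treats beliefs that do not converge and players who record only their own payoffs.

## 2. Preliminaries

Fix a finite game with perfect recall. Its nodes form the set $V$, its decision nodes $X$, and its information sets $H$. Player $i(h)$ moves at $h$ and chooses from $A(h)$, and these action sets are disjoint. The node that follows action $a$ at $x$ is $xa$. Nature moves only at the start, with strictly positive probabilities. No path contains more than $L$ actions. We write $\|\cdot\|$ for the maximum norm.

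For a behavior strategy profile $\pi$, let $P(y|\pi)$ and $P(h|\pi)$ be the probabilities of reaching $y$ and $h$. Let $u^i(y|\pi)$ be $i$'s expected payoff starting from $y$. If $\pi$ is completely mixed, its Bayesian beliefs are $\beta^\pi(x)=P(x|\pi)/P(h|\pi)$ for $x\in h$.

An *assessment* $(\pi,\mu)$ consists of a profile and a probability distribution on each information set. It assigns to $a\in A(h)$ the value

$$v(a;\pi,\mu)=\sum_{x\in h}\mu(x)\,u^{i(h)}(xa|\pi).$$

It is *locally rational* if, at every $h$, $\pi$ uses only actions of maximal value. It is *consistent* if it is a limit of assessments $(\sigma,\beta^\sigma)$ with $\sigma$ completely mixed. By the one-shot deviation principle (Hendon, Jacobsen, and Sloth, 1996a), an assessment is a sequential equilibrium if and only if it is consistent and locally rational.

Given $\pi$, call $a$ a *deviation* if $\pi(a)=0$. Let $D(y)$ be the set of deviations on the path to $y$, and put $\mathcal D=\{D(y):y\in V\}$. Let $w(y)>0$ be the product of the probabilities of all other moves on that path, including Nature's. The *order* of $(\pi,\mu)$ is

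$$\max\{|D(x)|:\mu(x)>0\}.$$

Write $\sigma[S]=\prod_{a\in S}\sigma(a)$. For small $\varepsilon$ there is a number $\rho=\rho(\varepsilon)$, tending to 1 as $\varepsilon\to0$, such that $\|\sigma-\pi\|\le\varepsilon$ implies

$$\rho^{-1}w(y)\,\sigma[D(y)]\le P(y|\sigma)\le\rho\,w(y)\,\sigma[D(y)]\qquad\text{for all }y. \tag{2.1}$$

## 3. Beliefs and Behavior

### 3.1. Empirical Beliefs

The game is played at dates $t=1,2,\ldots$, and everyone observes each terminal node. A *learning model* specifies the profile $\pi_t$ as a function of the earlier terminal nodes. Given that history, players randomize independently.

Let $\kappa_t(y)$ and $\kappa_t(h)$ count visits in rounds $1,\ldots,t$. Let $\bar u^i_t(y)$ be $i$'s average payoff over the visits to $y$. For $x\in h$ and $a\in A(h)$, put

$$\mu_t(x)=\frac{\kappa_t(x)}{\kappa_t(h)},\qquad v_t(a)=\sum_{x\in h}\mu_t(x)\,\bar u^{i(h)}_t(xa),\qquad r_t(a)=\max_{b\in A(h)}v_t(b)-v_t(a).$$

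Fixed default values are used while a count is zero. Thus $r_t(a)$ is the estimated loss from $a$, conditional on reaching $h$. A player can compute it without knowing the others' payoffs or information sets.

### 3.2. Speed Limits and Conforming Models

A *speed limit* is a sequence $\gamma_t\in(0,1)$ with $\sum_t\gamma_t=\infty$. We also admit $\gamma_t\equiv1$, which imposes no restriction. Put

$$\lambda_t=\prod_{s<t}(1-\gamma_s).$$

**Definition.** A learning model is *conforming* for the speed limit $\gamma$ if:

- **(C1)** Almost surely, every node is reached infinitely often.
- **(C2)** Almost surely, $\liminf_t r_t(a)>0$ implies $\pi_t(a)\to0$, for every action $a$.
- **(C3)** Along every history, $\pi_{t+1}(a)\ge(1-\gamma_t)\pi_t(a)$ for all $a$ and $t$.

Condition (C2) is a weak form of ex post myopia, in the spirit of Milgrom and Roberts (1991). The models we construct satisfy more. They have the form

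$$\pi_{t+1}=(1-\gamma_t)\pi_t+\gamma_t\tau_t, \tag{3.1}$$

where the *target* profile $\tau_t$ has an estimated loss that vanishes at every information set, uniformly over histories.

### 3.3. Counts and Probabilities

Let $M_t(y)=\sum_{s\le t}P(y|\pi_s)$ and $M_t(h)=\sum_{x\in h}M_t(x)$. We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). In any learning model, almost surely, $\kappa_t(y)\to\infty$ if and only if $M_t(y)\to\infty$, and in that case $\kappa_t(y)/M_t(y)\to1$.

Call a history *regular* if $M_t(y)\to\infty$ and $\kappa_t(y)/M_t(y)\to1$ for every $y$. Under (C1), almost every history is regular.

**Lemma 3.1.** *There is a constant $C$, depending only on the game, with the following property. On a regular history with $\|\pi_t-\pi\|\le\varepsilon$ for all large $t$,*

$$\limsup_t|v_t(a)-v(a;\pi,\mu_t)|\le C\varepsilon\qquad\text{for all }a.$$

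*Proof.* The ratio $M_t(xa)/M_t(x)$ is an average of the numbers $\pi_s(a)$, with weights whose sum diverges. Hence every limit point of $\kappa_t(xa)/\kappa_t(x)$ is within $\varepsilon$ of $\pi(a)$. The number $\bar u^i_t(y)$ is a polynomial in these ratios. Replacing each ratio by the corresponding $\pi(a)$ gives $u^i(y|\pi)$. ∎

## 4. Unstable and Locally Stable Assessments

Fix a speed limit.

**Definition.** The assessment $(\pi,\mu)$ is *unstable* if there is an $\varepsilon>0$ such that, in every conforming model,

$$\mathbf P\big(\|(\pi_t,\mu_t)-(\pi,\mu)\|<\varepsilon\text{ for all large }t\big)=0.$$

It is *locally stable* if, for every $\eta>0$, some conforming model has $(\pi_t,\mu_t)\to(\pi,\mu)$ with probability at least $1-\eta$.

These notions adapt those of FK. They apply to beliefs as well as behavior, and the behavior includes experiments. So experiments here are random and have vanishing probability along a convergent history.

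To prove local stability, we let players follow a plan whenever the data do not tell against it. This device is adapted from the proof of FK's Proposition 7.2.

A *script* is a pair of deterministic sequences of profiles $\sigma_t,\tau_t$ such that

$$\sigma_{t+1}=(1-\gamma_t)\sigma_t+\gamma_t\tau_t,\qquad \sum_tP(y|\sigma_t)=\infty\ \text{ for all }y.$$

Let $\mathbf P_\sigma$ be the law of play when $\pi_t=\sigma_t$ always. The script is *sustainable* if

$$R_t(h):=\sum_{a\in A(h)}\tau_t(a)r_t(a)\to0\qquad \mathbf P_\sigma\text{-almost surely, for every }h.$$

It *leads to* $(\pi,\mu)$ if $\tau_t\to\pi$ and $M_t(x)/M_t(h)\to\mu(x)$ for all $h$ and $x\in h$, where $M_t$ is computed from the $\sigma_s$.

**Lemma 4.1.** *(a) Given a sustainable script and $\eta>0$, there is a conforming model that follows the script forever on an event of probability at least $1-\eta$. On that event its law agrees with $\mathbf P_\sigma$.*

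*(b) If a script leads to a locally rational assessment, that assessment is locally stable.*

*Proof.* (a) By Egorov's theorem there are constants $\varepsilon_t\to0$ such that the event $\Omega=\{R_t(h)\le\varepsilon_t\text{ for all }t,h\}$ has $\mathbf P_\sigma(\Omega)\ge1-\eta$. Choose $e_t\in(0,1]$ decreasing to zero so slowly that $\sum_te_t^LP(y|\sigma_t)=\infty$ for every $y$.

Start from $\pi_1=\sigma_1$ and use (3.1) with modified targets $\tau'_t$. At $h$, let $\tau'_t=\tau_t$ if $R_t(h)\le\varepsilon_t$. Otherwise let $\tau'_t$ put weight $e_t$ on $\tau_t$ and the rest on an action that maximizes $v_t$.

Condition (C3) is immediate. The estimated loss of $\tau'_t$ vanishes uniformly over histories. So $\liminf r_t(a)>0$ implies $\tau'_t(a)\to0$, and then $\pi_t(a)\to0$ because $\sum\gamma_t=\infty$. This is (C2). Since $\tau'_t\ge e_t\tau_t$, induction gives $\pi_t\ge e_t\sigma_t$ on every history, and Lévy's theorem gives (C1). The model coincides with the script until an inequality defining $\Omega$ fails, so the two laws agree on $\Omega$.

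(b) Since $\tau_t\to\pi$ and $\sum\gamma_t=\infty$, we have $\sigma_t\to\pi$. Under $\mathbf P_\sigma$ almost every history is regular, so $\mu_t\to\mu$. Lemma 3.1 gives $v_t(a)\to v(a;\pi,\mu)$. Local rationality now implies that the script is sustainable, and (a) applies. ∎

## 5. Mixture-Sequential Equilibria

A *pool* is a finite list of profiles $\sigma^1,\ldots,\sigma^J$, with repetitions allowed, such that each node has positive probability under at least one of them. Its beliefs are

$$\frac{\sum_jP(x|\sigma^j)}{\sum_jP(h|\sigma^j)},\qquad x\in h.$$

**Definition.** The assessment $(\pi,\mu)$ is *mixture-consistent* if, for every $\varepsilon>0$, some pool has all its members within $\varepsilon$ of $\pi$ and its beliefs within $\varepsilon$ of $\mu$. It is a *mixture-sequential equilibrium* if it is also locally rational.

Pools with one member give Kreps–Wilson consistency. Larger pools can change the set of outcomes.

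**Example 5.1.** For $d\ge2$, the game $G_d$ begins with $d-2$ gatekeepers, who in turn either stop the game or continue it. If all continue, player 1 chooses $O$, $E$, $a_1$, or $a_2$. Player 2 observes only whether he chose $E$. After $E$ she chooses $F$, $c_1$, or $c_2$. Otherwise she chooses $o$, $b_1$, or $b_2$. Player 3 has two information sets,

$$h_j=\{a_1b_j,\ a_2b_j,\ Ec_j\},\qquad j=1,2,$$

and chooses $Y_j$ or $N_j$ at $h_j$. All other histories end after player 2's move. A player who does not move gets 0. The remaining payoffs are as follows.

| Player | Action | Payoff |
|---|---|---|
| Gatekeeper | stop | $0$ |
| | continue | $1$ if $E$ is played, $-1$ otherwise |
| 1 | $O$ | $0$ |
| | $a_1,a_2$ | $-1$ |
| | $E$ | $-1$ if $F$ follows, $1$ otherwise |
| 2 | $o,F$ | $0$ |
| | $b_1,b_2$ | $-1$ |
| | $c_j$ | $-1$ if $Y_j$ follows, $1$ if $N_j$ follows |
| 3 | $N_j$ | $2/3$ |
| | $Y_j$ | $1$ at $a_jb_j$, $0$ at the other two nodes |

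Let $\pi^*$ prescribe stop, $O$, $o$, $F$, $Y_1$, and $Y_2$. Let $\mu^*$ put probability one on $O$ at player 2's nonsingleton information set, and on $a_jb_j$ at $h_j$. Every prescribed action is strictly optimal. The assessment has order $d$, and $E$ is never played.

The assessment is mixture-consistent. Pool two profiles, the $j$th of which gives probability $\varepsilon$ to each of $a_j$ and $b_j$, and $\varepsilon^2$ to every other deviation.

In every sequential equilibrium, however, $E$ is played with probability one. For completely mixed $\sigma$,

$$\beta^\sigma(a_jb_j)\le\frac{\sigma(a_j)}{\sigma(a_1)+\sigma(a_2)}.$$

So consistent beliefs give $a_jb_j$ probability at most $1/2$ for some $j$, and player 3 chooses $N_j$ there. Then player 2 does not choose $F$, player 1 chooses $E$, and by backward induction every gatekeeper continues.

All these conclusions survive if each terminal payoff is changed by less than $1/20$.

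The next two propositions, proved in the Appendix, describe the concept without limits.

**Proposition 5.1.** *An assessment $(\pi,\mu)$ is mixture-consistent if and only if there are levels $\ell:\mathcal D\to\{0,1,2,\ldots\}$ and weights $\nu:\mathcal D\to(0,\infty)$ such that:*

1. *$S'\subsetneq S$ implies $\ell(S')<\ell(S)$.*
2. *At each $h$, $\mu$ is concentrated on the nodes that minimize $\ell(D(x))$, and on those nodes it is proportional to $w(x)\nu(D(x))$.*

*The profile of every mixture-sequential equilibrium is subgame perfect.*

Thus all players share one ranking of sets of deviations, and an additional deviation makes a set infinitely less likely. The level of a set need not be the sum of levels assigned to its members, as independent trembles would require.

For the second description, fix $\pi$. A *switch* at $h$ is a pair $a,b\in A(h)$ with $\pi(a)>0$. Its gain at $S\in\mathcal D$ is

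$$g_{ab}(S)=\sum_{x\in h:\,D(x)=S}w(x)\big[u^{i(h)}(xb|\pi)-u^{i(h)}(xa|\pi)\big].$$

The switch is *inside* $\mathcal U\subseteq\mathcal D$ if $D(x)\in\mathcal U$ for all $x\in h$. An *objection* to $\pi$ consists of a nonempty $\mathcal U$ and a nonnegative combination of switches inside $\mathcal U$ whose total gain is strictly positive at every inclusion-minimal member of $\mathcal U$.

**Proposition 5.2.** *A profile is part of a mixture-sequential equilibrium if and only if there is no objection to it. For an explicitly given game and profile with rational data, this can be decided in polynomial time.*

The duality argument resembles Myerson's (1986) for codominated actions. The corresponding decision problem for sequential equilibrium is NP-hard (Hansen, Miltersen, and Sørensen, 2010).

## 6. Basic Results

**Proposition 6.1.** *For every speed limit, every sequential equilibrium is locally stable, and every assessment that is not a mixture-sequential equilibrium is unstable.*

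**Proposition 6.2.** *Let $k\ge1$ be an integer with $\sum_t\lambda_t^k=\infty$. In every game, every assessment of order at most $k$ that is not a sequential equilibrium is unstable.*

**Proposition 6.3.** *Let $k\ge2$ be an integer with $\sum_t\lambda_t^k<\infty$. There is a game tree and an open set of payoffs for which some assessment of order at most $k$ is locally stable, although no sequential equilibrium has its outcome.*

**Proposition 6.4.** *If $t\gamma_t\to\infty$, every mixture-sequential equilibrium is locally stable.*

Together these give the main result.

**Corollary 6.5.** *The locally stable assessments coincide with the sequential equilibria in every game if and only if $\sum_t\lambda_t^k=\infty$ for every $k$. This holds whenever $t\gamma_t\to0$. If $t\gamma_t\to\infty$, they coincide in every game with the mixture-sequential equilibria.*

For the second sentence, note that $t\gamma_t\to0$ implies $t^\delta\lambda_t\to\infty$ for every $\delta>0$. For $\gamma_t=\alpha/(t+\alpha)$, $\lambda_t$ is of order $t^{-\alpha}$, which gives the threshold $\alpha k\le1$ of the Introduction.

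Footnote 12 of FK observes that two experiments can each occur infinitely often and yet occur together only finitely often. Divergence of $\sum_t\lambda_t^k$ is exactly the condition under which the speed limit alone excludes this for $k$ experiments. So the inertia that guarantees that joint experiments are *seen* also guarantees that limiting beliefs of order at most $k$ look *independent*.

### 6.1. Proof of Proposition 6.1

*Instability.* Suppose $(\pi,\mu)$ is not unstable. For each $\varepsilon>0$, some conforming model then has a regular history on which the implication in (C2) holds and

$$\|(\pi_t,\mu_t)-(\pi,\mu)\|<\varepsilon\qquad\text{for all }t\ge T,$$

for some $T$. Call this an *$\varepsilon$-history*.

Suppose that an action $a$ with $\pi(a)>0$ does not have maximal value under $(\pi,\mu)$. For small $\varepsilon$, Lemma 3.1 gives $\liminf r_t(a)>0$ on an $\varepsilon$-history. Then $\pi_t(a)\to0$, which is impossible when $\varepsilon<\pi(a)$. So $(\pi,\mu)$ is locally rational.

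By regularity, for large $t$ the list $\pi_T,\ldots,\pi_t$ is a pool whose beliefs differ from $\mu_t$ by $o(1)$. So $(\pi,\mu)$ is mixture-consistent.

*Stability.* Let $(\pi,\mu)$ be a sequential equilibrium. Choose completely mixed $\sigma^n\to\pi$ with $\beta^{\sigma^n}\to\mu$. For $s=n+\theta$ with $\theta\in[0,1]$, let $\sigma^s(a)$ be proportional, at each information set, to

$$\sigma^n(a)^{1-\theta}\,\sigma^{n+1}(a)^\theta.$$

As $s\to\infty$, the normalizing factors tend to one and $\sigma^s\to\pi$. Each ratio of node probabilities under $\sigma^s$ is $1+o(1)$ times a weighted geometric mean of the ratios under $\sigma^n$ and $\sigma^{n+1}$. Hence $\beta^{\sigma^s}\to\mu$.

Let $K_n\ge1$ be a Lipschitz constant on $[n,n+1]$ for all the functions $s\mapsto\log\sigma^s(a)$. Define $\sigma_t=\sigma^{s_t}$, with $s_1=1$, as follows. On arriving at an integer $n$, hold $s_t$ fixed until every $M_t(y)$ has increased by at least one. Then move by

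$$s_{t+1}=\min\{n+1,\ s_t+\gamma_t/(2nK_n)\}.$$

The next integer is reached because $\sum\gamma_t=\infty$. While $s_t\in[n,n+1)$, we have $|\sigma_{t+1}(a)-\sigma_t(a)|\le\gamma_t\sigma_t(a)/n$. Therefore

$$\tau_t=\sigma_t+(\sigma_{t+1}-\sigma_t)/\gamma_t \tag{6.1}$$

is a profile, and $\tau_t\to\pi$. Finally, $M_t(x)/M_t(h)$ is an average of the numbers $\beta^{\sigma_s}(x)$ with weights of divergent sum, so it tends to $\mu(x)$. Lemma 4.1(b) applies. ∎

### 6.2. Proof of Proposition 6.2

We must pass from cumulative frequencies to the probabilities at a single date, and the same date must work at every information set. The tool is a one-sided Tauberian inequality, proved by Abel's summation by parts.

**Lemma 6.1.** *Let $f_t\ge0$, $g_t>0$, and $\omega_t>0$. Suppose that $\sum\omega_t=\infty$ and that $\omega_t/g_t$ is nonincreasing. Then*

$$\limsup_n\frac{\sum_{t\le n}\omega_tf_t/g_t}{\sum_{t\le n}\omega_t}\le\limsup_n\frac{\sum_{t\le n}f_t}{\sum_{t\le n}g_t}.$$

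*Proof.* Let $c$ exceed the right-hand side. The sums $B_n=\sum_{t\le n}(f_t-cg_t)$ are eventually negative, so they have a finite upper bound $B$. With $\psi_t=\omega_t/g_t$,

$$\sum_{t\le n}\omega_t\Big(\frac{f_t}{g_t}-c\Big)=\psi_nB_n+\sum_{t<n}(\psi_t-\psi_{t+1})B_t\le\psi_1B.$$

Divide by $\sum_{t\le n}\omega_t$. ∎

Suppose that $(\pi,\mu)$ has order at most $k$ and is not unstable. It is locally rational by Proposition 6.1. It remains to prove consistency.

Take $\varepsilon$ small enough for (2.1) and below every positive $\mu(x)$, and fix an $\varepsilon$-history. The hypothesis excludes $\gamma_t\equiv1$. By regularity every action has positive probability at some date, and (C3) keeps it positive. So we may take $T$ large enough that $\pi_t$ is completely mixed for $t\ge T$. Write $\beta_t=\beta^{\pi_t}$, and for a sequence $z_t$ put

$$\overline{\operatorname{av}}\,z_t=\limsup_n\frac{\sum_{t=T}^n\lambda_t^kz_t}{\sum_{t=T}^n\lambda_t^k}.$$

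Fix $x\in h$ with $\mu(x)>0$, and set

$$f_t=P(h|\pi_t),\qquad g_t=w(x)\,\pi_t[D(x)].$$

Since $|D(x)|\le k$, condition (C3) gives $g_{t+1}\ge(1-\gamma_t)^kg_t$. Thus $\lambda_t^k/g_t$ is nonincreasing. By (2.1) and regularity,

$$\limsup_n\frac{\sum_{t=T}^nf_t}{\sum_{t=T}^ng_t}\le\rho\,\limsup_n\frac{\kappa_n(h)}{\kappa_n(x)}\le\frac{\rho}{\mu(x)-\varepsilon}.$$

Also $1/\beta_t(x)\le\rho f_t/g_t$, again by (2.1). Lemma 6.1 therefore gives

$$\overline{\operatorname{av}}\,\frac1{\beta_t(x)}\le\frac{\rho^2}{\mu(x)-\varepsilon}. \tag{6.2}$$

The weights $\lambda_t^k$ are the same for every node, so these inequalities can be added. Consider

$$\chi_t=\sum_{x\in X}\frac{(\mu(x)-\beta_t(x))^2}{\beta_t(x)}=\sum_{x:\,\mu(x)>0}\frac{\mu(x)^2}{\beta_t(x)}-|H|.$$

By (6.2),

$$\overline{\operatorname{av}}\,\chi_t\le\delta(\varepsilon):=\sum_{x:\,\mu(x)>0}\frac{\rho(\varepsilon)^2\mu(x)^2}{\mu(x)-\varepsilon}-|H|.$$

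Here $\delta(\varepsilon)\to0$ as $\varepsilon\to0$, because $\sum_x\mu(x)=|H|$. Since $\chi_t\ge\|\mu-\beta_t\|^2$, there is a date at which $\pi_t$ is completely mixed and

$$\|\pi_t-\pi\|<\varepsilon,\qquad\|\beta^{\pi_t}-\mu\|^2\le\delta(\varepsilon)+\varepsilon.$$

As $\varepsilon$ was arbitrarily small, $(\pi,\mu)$ is consistent. ∎

### 6.3. Proof of Proposition 6.3

If $\gamma_t\equiv1$, apply Proposition 6.4 to $G_2$. Otherwise let $d\le k$ be the least integer $d\ge2$ with $\sum\lambda_t^d<\infty$. By Example 5.1 and Lemma 4.1(b), it suffices to find a script in $G_d$ that leads to $(\pi^*,\mu^*)$.

*Gatekeepers.* Each gatekeeper continues with probability $\lambda_t$, which corresponds to the constant target "stop." Player 1 is then reached with probability $W_t=\lambda_t^{d-2}$. By the choice of $d$,

$$\sum_tW_t=\infty,\qquad\sum_tW_t\lambda_t^2<\infty.$$

Give sequences the norm $|f|=(\sum_tW_tf_t^2)^{1/2}$.

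*Pulses.* The *pulse* with start $T$, end $T'$, and height $\theta$ is the sequence with $f_t=0$ for $t\le T$ and

$$f_{t+1}=(1-\gamma_t)f_t+\gamma_t\theta\,\mathbf 1\{T\le t<T'\}.$$

From $T'$ on, $f_t$ is proportional to $\lambda_t$, so $|f|<\infty$. For $T\le t\le T'$ we have $f_t=\theta(1-\lambda_t/\lambda_T)$. Since $\lambda_t\to0$ and $\sum W_t=\infty$, the norm tends to infinity with $T'$. By rescaling, there are pulses of norm one with any given start and arbitrarily small height.

Starting from $T_1=1$, choose inductively a pulse $f^n$ with start $T_n$, norm one, and height at most $1/(4n)$. Then choose $T_{n+1}$ after its end, so late that the restriction of $f^1+\cdots+f^n$ to dates $t\ge T_{n+1}$ has norm at most $2^{-n-1}$.

For a sequence $\xi$ with values in $[0,1]$, put $f[\xi]=\sum_n\xi_nf^n$. On the block $[T_n,T_{n+1})$, this differs from $\xi_nf^n$ by a sequence of norm at most $2^{-n}$. The squared norm of $f^n$ on the block is at least $1-4^{-n-1}$. By the Cauchy–Schwarz inequality, the block contributes $\xi_n\xi'_n+O(2^{-n})$ to the inner product of $f[\xi]$ and $f[\xi']$. All terms are nonnegative, so for $t\in[T_n,T_{n+1})$,

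$$\sum_{s\le t}W_s\,f[\xi]_s\,f[\xi']_s=\sum_{m\le n}\xi_m\xi'_m+O(1). \tag{6.3}$$

*Players 1 and 2.* Let $(\xi^1_n,\xi^2_n)$ equal $(1,1/n)$ for odd $n$ and $(1/n,1)$ for even $n$. Let $\xi^3_n=n^{-1/2}$. At date $t$, give each of $a_j$ and $b_j$ probability $f[\xi^j]_t$, and give each of $E$, $c_1$, and $c_2$ probability $f[\xi^3]_t$. The remaining probability goes to $O$, $o$, and $F$. In block $n$ the target probability of each of these deviations lies in $[0,1/(4n)]$. So the targets are probability distributions and converge to the actions of $\pi^*$.

By (6.3), for $t$ in block $n$,

$$M_t(a_jb_j)=n/2+O(1),$$

whereas each of $M_t(a_1b_2)$, $M_t(a_2b_1)$, and $M_t(Ec_j)$ equals $\log n+O(1)$. All these sums diverge, and $M_t(a_jb_j)/M_t(h_j)\to1$.

The probabilities of stop, $O$, $o$, and $F$ tend to one, and $\sum W_t=\infty$. So $M_t$ also diverges at every other node that does not follow a move of player 3. For the same reason, the share of $O$ in player 2's nonsingleton information set tends to one.

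*Player 3.* Choose $e_t\le1/2$ decreasing to zero so slowly that $\sum_te_tP(x|\sigma_t)=\infty$ at each of player 3's six nodes. Give $N_j$ initial probability $e_1$ and target probability $e_t$. Then $e_t\le\sigma_t(N_j)\le1/2$, so $M_t$ diverges at the remaining nodes too. The script leads to $(\pi^*,\mu^*)$. ∎

### 6.4. Proof of Proposition 6.4

We cycle through the members of a pool. Each cycle is long compared with the adjustment time and short compared with the accumulated data.

Let $(\pi,\mu)$ be a mixture-sequential equilibrium. For $n\ge2$, choose a pool $\sigma^{n,1},\ldots,\sigma^{n,J_n}$ as in the definition, with $\varepsilon=1/n$. Let $\bar P_n(y)$ be the average probability of $y$ over this pool. Choose a nonincreasing sequence $p_n\in(0,1]$ with $\bar P_n(y)\ge p_n$ for every $y$. Since $t\gamma_t\to\infty$, there are dates $T_2<T_3<\cdots$ such that

$$p_nT_n\ge nJ_n,\qquad s\gamma_s\ge2Ln^2J_n/p_n^2\quad\text{for all }s\ge T_n.$$

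A *cycle of type $n$* starting at $t\ge T_n$ has $J_n$ consecutive phases, each of length $N=\lceil p_nt/(nJ_n)\rceil$. The target in phase $j$ is $\sigma^{n,j}$. The length of the cycle is at most $2p_nt/n\le t$, so throughout it

$$\gamma_s\ge\underline\gamma:=Ln^2J_n/(p_n^2t).$$

After $m$ steps of phase $j$, behavior is within $(1-\underline\gamma)^m$ of $\sigma^{n,j}$. Node probabilities are $L$-Lipschitz in the profile. Hence the average probability of $y$ over the cycle differs from $\bar P_n(y)$ by at most

$$\frac{L}{\underline\gamma N}\le\frac{p_n}{n}\le\frac{\bar P_n(y)}{n}. \tag{6.4}$$

Start at $\sigma_1=\pi$, and use the target $\pi$ before $T_2$. From $T_2$ on, run cycles consecutively. Give each the largest type permitted by its starting date. The types are nondecreasing and tend to infinity, so $\tau_t\to\pi$.

Suppose a cycle of type $n$ starts at $t$. Applying (6.4) to the earlier cycles gives

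$$M_{t-1}(y)\ge(t-T_2)\,p_n/2.$$

This bound tends to infinity because $p_nt\ge n$. The current cycle adds at most $2p_nt/n$, a vanishing fraction of the accumulated total. So it suffices to examine $M_t(x)/M_t(h)$ at the ends of cycles.

There, apart from a bounded initial term, the ratio is a weighted average of the corresponding ratios for the individual cycles. By (6.4) and the choice of pools, those ratios tend to $\mu(x)$. The script leads to $(\pi,\mu)$, and Lemma 4.1(b) applies. ∎

## 7. Convergence of Behavior without Convergence of Beliefs

### 7.1. Unsettled Beliefs

If adjustment is slow enough, convergence of beliefs need not be assumed.

**Proposition 7.1.** *Suppose that $t\gamma_t\to0$ and that (C1) and (C3) hold. Almost surely, if $\pi_t$ converges and $\sum_{a\in A(h)}\pi_t(a)r_t(a)\to0$ at every $h$, then the limit is the profile of a sequential equilibrium.*

*Proof.* Fix a regular history with these properties, and let $\pi=\lim\pi_t$. From some date $T$ on, $\pi_t$ is completely mixed. For $x\in X$ and $t\ge T$, put $q_t(x)=tP(x|\pi_t)/M_t(x)$.

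For each $\delta\in(0,1)$, (C3) implies that $t^\delta P(x|\pi_t)$ is eventually nondecreasing. Hence

$$M_t(x)\le O(1)+tP(x|\pi_t)/(1-\delta).$$

Since $M_t(x)\to\infty$, this gives $\liminf q_t(x)\ge1$. On the other hand,

$$\sum_{T<t\le n}\frac{q_t(x)}t\le\log\frac{M_n(x)}{M_T(x)}\le\log n+O(1),$$

so $\liminf_t\sum_xq_t(x)\le|X|$. Thus along a subsequence every $q_t(x)$ tends to one, and $\beta^{\pi_t}-\mu_t\to0$.

Let $\mu$ be a limit point of $\mu_t$ along this subsequence. Then $(\pi,\mu)$ is consistent. It is locally rational by Lemma 3.1 and the hypothesis on losses. ∎

**Example 7.1.** Proposition 7.1 fails for $\gamma_t=\alpha/(t+\alpha)$, however small $\alpha>0$ is.

Players 1 and 2 simultaneously choose $m_1,m_2\in\{0,1,-1\}$, and player $i$ gets $-m_i^2$. If both choices are nonzero, player 3 moves without seeing them. For a small $\delta>0$, her six actions pay

$$0,\qquad\pm m_1-\delta,\qquad\pm m_2-\delta,\qquad2\delta^2-m_1m_2.$$

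The first is optimal exactly when $|\mathbf Em_1|\le\delta$, $|\mathbf Em_2|\le\delta$, and $\mathbf Em_1m_2\ge2\delta^2$. Consistent beliefs make $m_1$ and $m_2$ independent, so no sequential equilibrium uses it.

Let players 1 and 2 each choose $\pm1$ with probabilities

$$\tfrac14t^{-\delta}\big(1\pm3\delta\sin(4\log t)\big).$$

These change by a fraction $O(\delta/t)$ per round. For small $\delta$, the targets (6.1) therefore satisfy $0\le\tau_t(\pm1)\le2\sigma_t(\pm1)$ and are probability distributions. Let player 3 use her first action, with slowly vanishing experiments as in Section 6.3.

Averages of $\sin(\omega\log s)$ or $\cos(\omega\log s)$ over $s\le t$, with weights $s^{-2\delta}$, have absolute value at most $1/\omega+o(1)$, by comparison with integrals. Using $\omega=4$ and $\omega=8$, player 3's empirical beliefs almost surely satisfy

$$|\mathbf Em_i|\le\tfrac34\delta+o(1),\qquad\mathbf Em_1m_2\ge\tfrac{63}{16}\delta^2-o(1).$$

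Her first action is eventually strictly optimal, as is 0 for the others, so the script is sustainable. By Lemma 4.1(a), in some conforming model there is high probability that estimated losses vanish and behavior converges to a profile that is not sequential.

### 7.2. Players Who Record Only Payoffs

Let $Q_t(a)$ be the average payoff of the player who owns $a$, over the rounds up to $t$ in which she took $a$. She can compute it from her own actions and payoffs alone.

**Proposition 7.2.** *Suppose that $\pi_1$ is completely mixed, that (C3) holds, and that $\sum_t\lambda_t^L=\infty$. Almost surely, if $(\pi_t,Q_t)$ converges to some $(\pi,Q)$ and $\pi$ uses only maximizers of $Q$ at each information set, then $\pi$ is the profile of a sequential equilibrium.*

*Proof.* Add a constant to make all payoffs positive. By (C3), each $P(y|\pi_t)/\lambda_t^L$ is positive and nondecreasing, so almost every history is regular. Fix a regular history with the stated properties.

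For an action $a$ of player $i$, sum over the terminal nodes $z$ that follow $a$ to define

$$g_t(a)=\sum_zP(z|\pi_t),\qquad f_t(a)=\sum_zP(z|\pi_t)u^i(z).$$

By regularity, $\sum_{s\le t}f_s(a)\big/\sum_{s\le t}g_s(a)\to Q(a)$. Put $\varphi_t(a)=f_t(a)/(Q(a)g_t(a))$.

Lemma 6.1 applies with $\omega_t=\lambda_t^L$, and it also applies with $f$ and $g$ interchanged. So the weighted averages of $\varphi_t(a)$ and of $1/\varphi_t(a)$ both have limit superior at most one. The nonnegative sequence

$$\sum_a\big(\varphi_t(a)+1/\varphi_t(a)-2\big)$$

therefore has weighted average tending to zero. Along a subsequence, $f_t(a)/g_t(a)\to Q(a)$ for every $a$.

But $f_t(a)/g_t(a)=v(a;\pi_t,\beta^{\pi_t})$. If $\mu$ is a limit point of $\beta^{\pi_t}$ along the subsequence, then $(\pi,\mu)$ is consistent and $v(\cdot\,;\pi,\mu)=Q$. So it is a sequential equilibrium. ∎

## 8. Concluding Remarks

### 8.1. What Consistency Assumes

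In this model, shared data, independent randomization, and infinite experimentation yield the restrictions in Proposition 5.1. Without a bound on speed they yield no others. The remaining content of Kreps–Wilson consistency comes from a condition on time: behavior must persist long enough that the calendar cannot act as a hidden correlating variable. Propositions 6.2 and 6.3 say exactly how long.

### 8.2. What Remains Open

For intermediate speed limits such as $\alpha/(t+\alpha)$, we have characterized stability only for assessments of order at most $1/\alpha$. At higher orders the stable set lies between the two sets in Proposition 6.1, and we have not determined it.

We have also followed FK in taking behavior rules as primitives. The scripts used to prove local stability are tailored to the target assessment. Whether patient players who optimize in a changing environment would obey the speed limit is a separate question.

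## Appendix: Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** *Necessity.* Choose pools $(\sigma^{n,j})_j$ for $\varepsilon=1/n$. For $S\in\mathcal D$, put $m_n(S)=\sum_j\sigma^{n,j}[S]>0$. If $S'\subsetneq S$, then $m_n(S)\le m_n(S')/n$.

Pass to a subsequence along which every ratio $m_n(S)/m_n(S')$ converges in $[0,\infty]$. Put two sets in the same class if this limit is positive and finite. The classes are linearly ordered by size. Number them from the largest downward, and let $\ell(S)$ be the number of the class of $S$. Let $\nu(S)$ be the limiting ratio of $m_n(S)$ to the value of $m_n$ at a fixed member of its class. Condition 1 is immediate, and condition 2 follows from (2.1).

*Sufficiency.* Put $\hat\ell(S)=(L+1)^{\ell(S)}$ and take $\eta>0$ small. For nonempty $S\in\mathcal D$, let $\sigma^S$ give each action in $S$ the probability

$$\big(\nu(S)\,\eta^{\hat\ell(S)}\big)^{1/|S|}.$$

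It gives other deviations probability zero and distributes the remaining probability in proportion to $\pi$. Let $\sigma^\emptyset=\pi$, and pool all these profiles.

Suppose $D(y)=S'\ne\emptyset$. As $\eta\to0$,

$$P(y|\sigma^{S'})\sim w(y)\nu(S')\eta^{\hat\ell(S')}.$$

For $S\supsetneq S'$, condition 1 gives $P(y|\sigma^S)=O(\eta^{\hat\ell(S)/L})=o(\eta^{\hat\ell(S')})$. All other members of the pool give $y$ probability zero. If $D(y)=\emptyset$, the sum over the pool tends to $|\mathcal D|\,w(y)$, and $\emptyset$ is the only set of lowest level. So the beliefs of the pool converge to $\mu$, while its members converge to $\pi$.

*Subgame perfection.* Fix a mixture-sequential equilibrium, a subgame (possibly the whole game), and a player $i$. Call a node of the subgame *open* if the path to it from the start of the subgame contains no deviation by another player.

Let $h$ be an information set of $i$ that contains an open node. By perfect recall, all nodes of $h$ follow the same actions of $i$. So the open nodes of $h$ share one deviation set, and every other node of $h$ has a strictly larger one. By conditions 1 and 2, $\mu$ at $h$ is proportional to $w$ on the open nodes and zero elsewhere. This is the Bayesian posterior in the subgame under $\pi^{-i}$ and any strategy of $i$ that reaches $h$.

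Fixing $\pi^{-i}$ and deleting the nodes that are not open leaves a one-person decision problem with perfect recall. Local rationality says that $\pi^i$ cannot be improved at any single information set of this problem, under the Bayesian posterior. By backward induction over $i$'s information sets, $\pi^i$ is optimal in it. ∎

**Proof of Proposition 5.2.** Suppose $(\pi,\mu)$ is mixture-sequential, with levels $\ell$ and weights $\nu$. Given a nonempty $\mathcal U$, let $\mathcal U_0$ consist of its members of lowest level. They are inclusion-minimal in $\mathcal U$.

Consider a switch $(a,b)$ at $h$ that is inside $\mathcal U$. Either no node of $h$ has its deviation set in $\mathcal U_0$, or such nodes form the support of $\mu$ at $h$. In both cases

$$\sum_{S\in\mathcal U_0}\nu(S)\,g_{ab}(S)\le0.$$

So no nonnegative combination of these switches has positive gain at every member of $\mathcal U_0$, and there is no objection.

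Conversely, suppose there is no objection. We use Ville's theorem of the alternative: for a finite matrix $G$ with at least one column, either $G\nu\le0$ for some probability vector $\nu$, or $y^\top G$ is strictly positive in every coordinate for some $y\ge0$.

Start with $\mathcal U=\mathcal D$. By Ville's theorem there is a probability vector $\nu$ on the minimal members of $\mathcal U$ such that

$$\sum_S\nu(S)\,g_{ab}(S)\le0\qquad\text{for every switch inside }\mathcal U. \tag{A.1}$$

Assign the next unused level, and the weights $\nu(S)$, to the sets in the support of $\nu$. Delete those sets from $\mathcal U$, and repeat until $\mathcal U$ is empty.

Each set is deleted strictly after its proper subsets, so condition 1 of Proposition 5.1 holds. Define $\mu$ by condition 2. For any $h$, consider the first step at which the deviation set of one of its nodes is deleted. At that step every switch at $h$ is inside $\mathcal U$, and (A.1) is precisely local rationality at $h$. Hence $(\pi,\mu)$ is mixture-sequential.

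The procedure solves at most $|V|$ linear programs, each of polynomial size. If one of them is infeasible, Ville's theorem supplies an objection. So the procedure decides the question in polynomial time. ∎
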